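\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\calE}{\mathcal E}
\newcommand{\R}{\mathbb R}

\title{LIL Regret from One Inequality:\\ A Short Proof for Robbins' sub-Gaussian Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Agrawal and Ramdas on the regret of Robbins' sub-Gaussian mixture. The theorem has a three-branch bound valid on every data sequence, and a bound of order $(1+\ln^2(1/\alpha))/V_t+\ln(1/\alpha)+\ln\ln V_t$ on the Ville event $\calE_\alpha$. We obtain both by substituting values into one inequality. That inequality holds for every symmetric unimodal prior and wherever the best bet lies, and it is proved by a change of variables and Jensen's inequality. All the stated constants are recovered, including one that the original argument misses by an additive $\ln 2$.
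\end{abstract}

\section{Introduction}

The method of mixtures was developed to bound the probability that a random walk ever crosses a curved boundary \citep{RS68,R70}. \citet{AR26a} showed that it also has a deterministic side. Robbins' mixture satisfies an explicit regret bound on every real sequence, and its regret is of iterated-logarithmic order on every sequence along which its wealth stays below $1/\alpha$.

Their proof depends on where the best bet in hindsight lies: near the pole of the prior, elsewhere in its support, or outside it. Each location needs its own estimate of the prior mass, and the last needs two further lower bounds on the wealth. We show that the mixture integral has to be estimated only once.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove a regret inequality with two free parameters (Lemma~\ref{lem:one}). Its proof has no cases. It replaces the three lemmas and the proposition behind the original proof, and it needs neither convexity of the prior nor a threshold on the variance process.
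\item We deduce the main theorem of \citet[Theorem 4.1]{AR26a} in full (Theorem~\ref{th:main}), with an explicit constant in the conditional bound. This also closes a small gap in the proof of its third branch (Remark~\ref{rem:two}). Their eventual regret bound follows in a few lines (Theorem~\ref{th:eventual}).
\end{enumerate}

\paragraph{Paper outline.}
Section~\ref{sec:prelim} fixes notation and discusses earlier work. Section~\ref{sec:warm} proves the inequality, Section~\ref{sec:main} applies it to Robbins' prior, and Section~\ref{sec:conc} concludes. The complete proof of the main theorem consists of Lemma~\ref{lem:one} and Section~\ref{sec:proof}. The appendix only supports two side remarks.

\section{Preliminaries: Background and Literature}\label{sec:prelim}

\subsection{Setup}

Take any real numbers $X_1,X_2,\dots$ and put $S_t:=X_1+\dots+X_t$. The variance process $V_t\ge0$ is determined by $X_1,\dots,X_t$ and is nondecreasing in $t$. By convention $V_0=0$, $S_t$ vanishes when $V_t$ does, and $0/0=0$. A constant bet $\eta\in\R$ earns log-wealth $\eta S_t-\eta^2V_t/2$, whose maximum is attained at $S_t/V_t$. For a prior density $\pi$, the best log-wealth, the mixture wealth and the regret are
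\[
L_t^*:=\frac{S_t^2}{2V_t},\qquad
W_t:=\int_\R e^{\eta S_t-\eta^2V_t/2}\,\pi(\eta)\,d\eta,\qquad
R_t:=L_t^*-\ln W_t.
\]
For $\alpha\in(0,1)$, the \emph{Ville event} is $\calE_\alpha:=\{\sup_{t\ge1}W_t\le1/\alpha\}$. We write $x_+:=\max\{x,0\}$.

\subsection{Background}

Probability is needed only to measure the size of $\calE_\alpha$.

\begin{definition}[Sub-Gaussian process]\label{def:subg}
Under a law $P$, the process $(S_t)$ is \emph{sub-Gaussian with variance proxy} $(V_t)$ when, for each real $\eta$, the wealth $(e^{\eta S_t-\eta^2V_t/2})_{t\ge0}$ is a supermartingale in the filtration of the data.
\end{definition}

\paragraph{Ville's inequality.}
If $(M_t)_{t\ge0}$ is a nonnegative supermartingale with $M_0=1$, then $P[\sup_tM_t\ge1/\alpha]\le\alpha$ for all $\alpha\in(0,1)$ \citep{V39}. This is the only result we quote.

\subsection{Literature Review}

The closest work is \citet{AR26a}, which contains the only earlier proof of Theorem~\ref{th:main} that we know. We refer throughout to its arXiv version. There, Lemma 4.3 restricts the integral to a window around the best bet, and Lemma 4.4 bounds the mass of the window in two cases using convexity of the prior. Lemma 4.5 treats a best bet outside the support. Proposition 4.6 controls that case on $\calE_\alpha$ through a variance threshold. From their proof we keep the completed square, the scale $(1+V_t)^{-1/2}$, and the idea of feeding $L_t^*=R_t+\ln W_t$ back into a regret bound. Their sequel on bounded data \citep{AR26b} concerns a different wealth process, and uses one lemma for each of four regimes.

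Bounding a mixture from below by the contribution of nearly optimal bets is an older technique. It is used by \citet{DKL04} for self-normalized processes, by \citet{KE15} for learning rates, and by \citet{OJ23} for portfolios.

Our use of Jensen's inequality is an instance of the Gibbs (Donsker--Varadhan) variational bound. \citet{KN04} applied that bound to the regret of Bayesian mixtures, and \citet[Theorem 3.1]{B26} states it path-wise for mixtures like ours. What we add is the choice of comparison density, a one-sided triangle, and the observation that the resulting inequality gives every regret bound in the theorem.

\section{Warm-up: One Regret Bound for All Symmetric Unimodal Priors}\label{sec:warm}

Fix a time $t$ with $V_t>0$. We drop the subscript $t$ and write $a:=|S|/V$.

\begin{lemma}\label{lem:one}
Let $\pi$ be even, and nonincreasing on $(0,\infty)$. If $0<3\rho\le b$ and $\pi(b)>0$, then
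\[
R\le\frac V2\big((a-b)_++\rho\big)^2-\ln\big(2\rho\,\pi(b)\big).
\]
\end{lemma}

\begin{proof}
Put $\delta:=(a-b)_+$ and $h:=\sqrt6\,\rho\le b$. Since $0\le a-\delta\le b$, the bets $\eta=a-\delta-x$ with $0\le x\le h$ lie in $[-b,b]$, where $\pi\ge\pi(b)$. Complete the square, use that $\pi$ is even, keep only these bets, and substitute $x=x(u):=h(1-\sqrt u)$:
\begin{align*}
e^{-R}=\int_\R e^{-V(a-\eta)^2/2}\pi(\eta)\,d\eta
&\ge\pi(b)\int_0^h e^{-V(\delta+x)^2/2}\,dx\\
&=\frac{h\,\pi(b)}2\int_0^1\exp\Big\{-\frac V2\big(\delta+x(u)\big)^2-\frac{\ln u}2\Big\}\,du.
\end{align*}
We have $\int_0^1x(u)^2du=h^2/6=\rho^2$, so $\int_0^1(\delta+x(u))^2du\le(\delta+\rho)^2$ by the triangle inequality in $L^2$. Also $\int_0^1\ln u\,du=-1$. Jensen's inequality therefore gives
\[
e^{-R}\ge\frac{h\sqrt e}{2}\,\pi(b)\,e^{-V(\delta+\rho)^2/2},
\qquad\text{and}\qquad
\frac{h\sqrt e}2=\rho\sqrt{\frac{3e}2}>2\rho.\qedhere
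\]
\end{proof}

For uniform $u$, the variable $x(u)$ has a triangular density, so the average favors the better bets. The parameter $b$ says where the prior is evaluated, and $\rho$ says how widely the bets are spread.

\section{Main Result: Iterated Logarithmic Regret by Substitution}\label{sec:main}

Fix $c\ge6.6e$. From now on $\pi$ is Robbins' prior, the probability density
\[
\pi(\eta):=\frac{\ln\ln c}{2\,|\eta|\,\ln\frac c{|\eta|}\,\big(\ln\ln\frac c{|\eta|}\big)^2}\quad\text{for }0<|\eta|\le1,
\]
which is zero for $|\eta|>1$. Put $K:=\ln(3\ln c\cdot\ln\ln c)$, which exceeds $2$, and
\[
B_t:=\frac12+\ln\frac2{\ln\ln c}+\ln\ln\big(c\sqrt{1+V_t}\big)+2\ln\ln\ln\big(c\sqrt{1+V_t}\big).
\]

\begin{theorem}[Agrawal and Ramdas]\label{th:main}
On every data sequence, for every $t\ge1$ and $\rho\in(0,\frac14)$,
\begin{equation}\label{eq:path}
R_t\le
\begin{cases}
B_t, & \text{if } \frac{|S_t|}{V_t}\le\frac1{\sqrt{1+V_t}},\\[6pt]
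B_t+\ln\Big(\frac{|S_t|}{\sqrt{V_t}}\sqrt{1+\frac1{V_t}}\Big), & \text{if } \frac1{\sqrt{1+V_t}}<\frac{|S_t|}{V_t}\le1,\\[8pt]
\frac{V_t}2\Big(\frac{|S_t|}{V_t}-1+\rho\Big)^2-\ln\dfrac{\rho\ln\ln c}{\ln\frac c{1-\rho}\big(\ln\ln\frac c{1-\rho}\big)^2}, & \text{if } \frac{|S_t|}{V_t}>1.
\end{cases}
\end{equation}
On $\calE_\alpha$, for every $t\ge1$, and with $C:=\frac98(1+K^2)$,
\begin{equation}\label{eq:cond}
R_t\le C\Big(1+\frac{1+\ln^2(1/\alpha)}{V_t}+\ln\frac1\alpha+\ln\ln\big(c\sqrt{1+V_t}\big)\Big).
\end{equation}
Finally, $P[\calE_\alpha]\ge1-\alpha$ for every law $P$ under which $(S_t)$ is sub-Gaussian with variance proxy $(V_t)$.
\end{theorem}

\paragraph{Proof sketch.}
Let $r:=(1+V)^{-1/2}$. We apply Lemma~\ref{lem:one} with the following pairs $(b,\rho)$. The details are in Section~\ref{sec:proof}.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $a\le1$ & $a>1$\\
\midrule
Path-wise bound \eqref{eq:path} & $b=\max\{a,r\},\ \rho=r/3$ & $b=1$, the given $\rho$\\
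Conditional bound \eqref{eq:cond} & $b=\max\{a,r\},\ \rho=b/3$ & $b=1,\ \rho=1/3$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}\label{rem:two}
The proof of Lemma 4.5 in \citet{AR26a} credits the interval $[1-\rho,1+\rho]$ with length $2\rho$, although half of it lies outside the support of $\pi$. As written, it gives the third branch of \eqref{eq:path} with an extra $\ln2$. No other choice of window repairs this, as long as the exponential is bounded by its minimum on the window. Averaging, as in Lemma~\ref{lem:one}, gives the branch as stated. There is little room to spare: the branch becomes false if $0.04$ is subtracted from it. See Appendix~\ref{app}.
\end{remark}

\begin{remark}\label{rem:C}
The constant $C$ does not depend on the data, on $t$ or on $\alpha$, and $C<7$ for $c=6.6e$. Like the constant in the original proof, it depends on the fixed parameter $c$ of the prior. Appendix~\ref{app} shows that it must.
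\end{remark}

The eventual bound of \citet[Theorem 4.2]{AR26a} is a quick consequence.

\begin{theorem}\label{th:eventual}
On each path in $\calE_0:=\{V_t\uparrow\infty,\ \limsup_tW_t<\infty\}$, as $t\to\infty$,
\[
R_t\le\ln\ln V_t+\tfrac52\ln\ln\ln V_t+O(1),\qquad
\frac{S_t}{V_t}\to0,\qquad
\limsup_t\frac{|S_t|}{\sqrt{2V_t\ln\ln V_t}}\le1.
\]
If $P$ is as in Theorem~\ref{th:main} and $V_t\to\infty$ almost surely, then $P[\calE_0]=1$.
\end{theorem}

\begin{proof}
Each $W_t$ is finite, so $\calE_0=\{V_t\uparrow\infty\}\cap\bigcup_\alpha\calE_\alpha$. This gives the last claim. Now take a path in $\calE_0\cap\calE_\alpha$. By \eqref{eq:cond}, $L_t^*\le R_t+\ln(1/\alpha)=O(\ln\ln V_t)$, that is, $|S_t|/\sqrt{V_t}=O(\sqrt{\ln\ln V_t})$. Hence $S_t/V_t\to0$, and eventually one of the first two branches of \eqref{eq:path} applies. Both give $R_t\le B_t+\frac12\ln\ln\ln V_t+O(1)$, which is the first claim. Inserting it in $L_t^*\le R_t+\ln(1/\alpha)$ bounds the limit superior.
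\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

If $V_t=0$, then $R_t=0<B_t$ and the right side of \eqref{eq:cond} is infinite. So let $V_t>0$, drop the subscript, and recall that $a=|S|/V$ and $r=(1+V)^{-1/2}$. Note that $Vr^2\le1$. For $0<y\le1$, let
\[
D(y):=-\ln\big(y\,\pi(y)\big)=\ln\frac2{\ln\ln c}+\ln\ln\frac cy+2\ln\ln\ln\frac cy.
\]
Then $D$ is decreasing and $B=\frac12+D(r)$. The density $\pi$ is also decreasing on $(0,1]$. Indeed, $s:=\ln(c/y)>2.887$ satisfies $(s-1)\ln s>1.887\cdot1.06>2$, so
\[
y\,(\ln\pi)'(y)=-1+\frac1s+\frac2{s\ln s}=\frac{2-(s-1)\ln s}{s\ln s}<0.
\]
Thus Lemma~\ref{lem:one} applies, and reads
\begin{equation}\label{eq:one}
R\le\frac V2\big((a-b)_++\rho\big)^2+\ln\frac b{2\rho}+D(b)\qquad\text{whenever }0<3\rho\le b\le1.
\end{equation}

\subsubsection{Step 1: the bound on every path}

If $a\le1$, take $b=\max\{a,r\}$ and $\rho=r/3$ in \eqref{eq:one}. Since $D(b)\le D(r)$ and $\frac1{18}+\ln\frac32<\frac12$,
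\[
R\le\frac1{18}+\ln\frac32+\ln\frac br+D(r)\le B+\ln\max\Big\{1,\frac ar\Big\}.
\]
As $a/r=(|S|/\sqrt V)\sqrt{1+1/V}$, these are the first two branches of \eqref{eq:path}. If $a>1$, take $b=1$ and the given $\rho$, and use $D(1)\le D(1-\rho)$. This gives
\[
R\le\frac V2(a-1+\rho)^2-\ln(2\rho)+D(1-\rho),
\]
which is the third branch.

\subsubsection{Step 2: the bound on the Ville event}

Put $\ell:=\ln(1/\alpha)$. On $\calE_\alpha$ we have
\begin{equation}\label{eq:ville}
\frac{Va^2}2=R+\ln W\le R+\ell.
\end{equation}

If $a\le1$, take $b=\max\{a,r\}$ and $\rho=b/3$ in \eqref{eq:one}. Since $Vb^2\le Va^2+1$,
\[
R\le\frac{Va^2+1}{18}+\ln\frac32+D(r)\le\frac{R+\ell}9+B,
\qquad\text{so}\qquad R\le\frac{9B+\ell}8.
\]

If $a>1$, take $b=1$ and $\rho=1/3$. Since $\ln\frac32+D(1)=K$, we get $R\le\frac V2(a-\frac23)^2+K$. Inserting this in \eqref{eq:ville} cancels the term in $a^2$ and leaves $\frac{2V}3(a-\frac13)\le\ell+K$. Hence
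\[
R\le\frac V2\Big(a-\frac13\Big)^2+K\le\frac{9(\ell+K)^2}{8V}+K.
\]

To collect constants, let $\Lambda:=\ln\ln(c/r)\ge\ln\ln c>1$. Then $K\le B\le\frac12+\ln2+\Lambda+2(\Lambda-1)\le3\Lambda$. Also $(\ell+K)^2\le(1+K^2)(1+\ell^2)$. In both cases, therefore,
\[
R\le\frac{27}8\Lambda+\frac\ell8+C\,\frac{1+\ell^2}V.
\]
This implies \eqref{eq:cond}, because $C>27/8$.

\subsubsection{Step 3: the probability of the Ville event}

By Definition~\ref{def:subg} and Tonelli's theorem, $(W_t)$ is a nonnegative $P$-supermartingale with $W_0=1$. Ville's inequality gives $P[\calE_\alpha]\ge1-\alpha$. \qed

\section{Conclusions}\label{sec:conc}

The path-wise and conditional regret bounds for Robbins' mixture come from one inequality, used with different spreads $\rho$. That inequality needs only symmetry and unimodality of the prior. The iterated logarithm enters afterwards, as the value of $-\ln(y\,\pi(y))$ at $y=(1+V_t)^{-1/2}$. We did use that the log-wealth is quadratic in the bet, so the extension to sub-$\psi$ processes proposed by \citet{AR26a} is not addressed here.

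\appendix

\section{Proofs of the Remarks in Section~\ref{sec:main}}\label{app}

\begin{proof}[Proof of the claims in Remark~\ref{rem:two}]
The third branch is the case $\kappa=2$ of
\[
e^{-R}\ge\kappa\rho\,e^{-D(1-\rho)}\,e^{-V(a-1+\rho)^2/2}.
\]
Take $V=\rho^{-2}$ and $a=1+\rho^2$, and let $\rho\to0$. The right side is $(\kappa e^{-1/2}+o(1))\rho\,\pi(1)$. Write the bets as $\eta=1-\rho z$ with $z\ge0$. Those with $z>\rho^{-1/2}$ contribute at most $e^{-1/(2\rho)}=o(\rho)$ to $e^{-R}$. On the others, $\pi(\eta)\to\pi(1)$ uniformly. Hence
\[
e^{-R}=\Big(\int_0^\infty e^{-z^2/2}dz+o(1)\Big)\rho\,\pi(1).
\]
This forces $\kappa\le\sqrt e\int_0^\infty e^{-z^2/2}dz<2.07<2e^{0.04}$.

Next, consider a window in $[-1,1]$ with left endpoint $1-\rho z$, and multiply its prior mass by the minimum of $e^{-V(a-\eta)^2/2}$ over it. If $z\le\rho^{-1/2}$, the product is at most $\rho\,ze^{-z^2/2}\,\pi(1-\sqrt\rho)$. Otherwise it is at most $e^{-1/(2\rho)}$. Since $ze^{-z^2/2}\le e^{-1/2}$, such an estimate cannot give any $\kappa>1$.
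\end{proof}

\begin{proof}[Proof of the last claim in Remark~\ref{rem:C}]
Fix $x>0$. Let $X_1=x$, let all later observations be $0$, and let $V_t=tv$ with $v>0$. We have $\int\eta^2\pi(\eta)\,d\eta=2\int_0^1ye^{-D(y)}dy\le e^{-D(1)}$, so
\[
W_t\le\int_{-1}^1\cosh(\eta x)\,\pi(\eta)\,d\eta\le1+(\cosh x-1)e^{-D(1)}=1+\frac{\cosh x-1}{2\ln c\cdot\ln\ln c}.
\]
For large $c$, the path therefore lies in $\calE_{1/e}$ for every $v$, and $R_1\ge x^2/(2v)-1$. Letting $v\to0$ in \eqref{eq:cond} forces $C\ge x^2/4$. Since $x$ is arbitrary, no constant works for all $c$.
\end{proof}

\end{document}
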